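# Dimension-free bias for residual-based estimates in the Gaussian multivariate linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual high-breakdown estimates for a linear model with $p$ predictors and $q$ responses minimize a robust generalized variance of the residuals. We determine how small their contamination bias can be when errors and predictors are Gaussian. The class considered consists of all affine equivariant criteria that do not increase when the residuals become more concentrated. We construct a criterion in this class whose maximum bias, in the operator norm, is bounded independently of $p$ and $q$ for every contamination fraction $\varepsilon<1/2$. For $\varepsilon\le\varepsilon_0<1/2$ it is minimax in the class, simultaneously for all norms, up to a factor that depends only on $\varepsilon_0$. The minimax squared bias is of order $\varepsilon$ in the operator norm and $\varepsilon\sqrt{\min(p,q)}$ in the Frobenius norm. In contrast, S- and τ-estimates have squared bias at least $e^{3\varepsilon\sqrt q}-1$. A modified criterion keeps the asymptotic bias bound and is fully efficient under Gaussian errors. Our constants are large, and no practical algorithm is given.

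*AMS subject classification:* 62F35; 62H12; 62J05

*Keywords:* Multivariate regression; Maximum bias; Minimax bias; Affine equivariance; Interlacing

## 1. Introduction

Consider predictors $x\in R^p$ and responses $y\in R^q$ related by the multivariate linear model (MLM)

$$y=B_0'x+u,\tag{1.1}$$

where $B_0$ is a $p\times q$ matrix and the error $u\sim N_q(0,\Sigma_0)$ is independent of $x$. The maximum likelihood estimate of $B_0$ is the least squares estimate (LSE). It minimizes the determinant of the matrix of second moments of the residuals.

Robust estimates are obtained by replacing this determinant with a robust counterpart. Bilodeau and Duchesne [5] and Van Aelst and Willems [17] used an M-scale of the Mahalanobis norms of the residuals, and Agulló et al. [1] used a trimmed scale. García Ben, Martínez and Yohai [8] treated these proposals as instances of one construction. They showed that a τ-scale gives affine equivariance and a breakdown point close to $1/2$, and can be tuned to a high efficiency. They examined the error below the breakdown point by simulation, with $q=2$ and $q=5$.

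For $q=1$ this error is well understood. Martin et al. [13] and Yohai and Zamar [18] found the minimax bias of residual-based estimates for elliptical predictors. At the Gaussian model it is of order $\sqrt\varepsilon$, where $\varepsilon$ is the fraction of outliers. Maximum bias curves for many such estimates are given in [3,4].

For large $q$ there is an obstacle. Contamination changes a scale of the squared Mahalanobis norms by a relative amount of order at least $\varepsilon/\sqrt q$, and the determinant raises this scale to the power $q$. Leverage points can then trade the resulting factor $e^{c\varepsilon\sqrt q}$ for an error in a single direction of $B$. A related loss of robustness is known for location and scatter [12,14]. Gao [7] showed that regression depth has a dimension-free bias of order $\varepsilon$ for small $\varepsilon$, but depth uses the predictors as well as the residuals. This leaves open whether the dependence on $q$ is unavoidable for an equivariant function of the residuals alone.

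We show that it is avoidable, and we describe what can be attained. Let errors and predictors be Gaussian, and let $b_1\ge b_2\ge\cdots$ be the singular values of the standardized bias matrix. Consider the sets

$$\mathcal E(t)=\Big\{B:\ \sum_{j\le k}\log(1+b_j^2)\le t\sqrt k\ \text{ for all }k\ge1\Big\}.\tag{1.2}$$

For every equivariant monotone criterion, contamination can produce each matrix in $\mathcal E(3\varepsilon)$. For the criterion introduced here, it cannot produce any matrix outside $\mathcal E(C_0\log\frac1{1-2\varepsilon})$, where $C_0$ is an absolute constant. We know of no earlier criterion of this type with a bias bound independent of $q$.

The new criterion penalizes robust versions of the eigenvalues of the residual scatter. These are defined by a min–max formula in which the $m$th eigenvalue is measured on subspaces of dimension about $m$. Changing $B$ by a matrix of low rank then essentially shifts the indices of these numbers, wherever the outliers lie.

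Section 2 defines the estimates. Section 3 bounds their bias, and Section 4 gives the matching lower bound. Section 5 treats non-Gaussian predictors, and Section 6 treats efficiency. Section 7 states the limitations of the results. The proofs are in the Appendix.

## 2. Estimates based on a residual criterion

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. If $u$ has distribution $F$, then $AF$ is the distribution of $Au$.

**Definition.** A *monotone criterion* is a map $D$ from the distributions on $R^q$ to $[0,\infty]$ with the following properties:

(C1) $D(AF)=\det(A)^2D(F)$ for every nonsingular $A$.

(C2) $D(F)\le D(G)$ whenever $F(K)\ge G(K)$ for all closed convex sets $K=-K$.

The ordering in (C2) is Sherman's peakedness [16]. For $q=1$, (C2) is monotonicity in the distribution of the absolute residuals, as used in [4]. It is the counterpart, for criteria, of the residual admissibility of [18].

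Given a distribution $H$ of $(x,y)$, let $F_{H,B}$ be the distribution of $y-B'x$. An estimate associated with $D$ is any minimizer of $D(F_{H,B})$ over $B$. For a sample, $H$ is the empirical distribution. The set of minimizers is regression equivariant and is affine equivariant in both $x$ and $y$.

Let $s$ be a *monotone scale*, that is, a functional of distributions on $[0,\infty)$ that is scale equivariant and nondecreasing in the stochastic order. Put $\|u\|_\Sigma=(u'\Sigma^{-1}u)^{1/2}$ and

$$D_s(F)=\inf_{\det\Sigma=1}s\big(\text{law of }\|u\|_\Sigma\text{ under }F\big)^{2q}.\tag{2.1}$$

This is a monotone criterion. The estimates of [1,8,17] are of this form. For the τ-scale, monotonicity follows from conditions A1–A6 and Lemma A.8 of [8].

We now define the new criterion. For a positive definite $\Sigma$ and a subspace $V\subset R^q$ of dimension $d\ge1$, let

$$\|u\|_{V,\Sigma}^2=\max_{a\in V\setminus\{0\}}\frac{(a'u)^2}{a'\Sigma a},\qquad M(F,V,\Sigma)=\frac{\operatorname{med}_F\|u\|^2_{V,\Sigma}}{\mu_d}.$$

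Here med is the lower median and $\mu_d$ is the median of $\chi^2_d$. The quantity $\|u\|_{V,\Sigma}$ is the Mahalanobis norm computed from the linear combinations of $u$ that belong to $V$. It has a $\chi_d$ distribution when $u\sim N_q(0,\Sigma)$.

Let $d_m$ be the largest power of two not exceeding $m$. For $1\le m\le\lceil q/2\rceil$ put

$$\nu_m(F,\Sigma)=\inf_{\operatorname{codim}W=m-1}\ \ \sup_{V\subset W,\ \dim V=d_m}M(F,V,\Sigma).\tag{2.2}$$

This imitates the Courant–Fischer formula for the $m$th eigenvalue of the residual covariance relative to $\Sigma$. Finally, define

$$Q(F,\Sigma)=\det(\Sigma)\prod_{m=1}^{\lceil q/2\rceil}\max\{1,\nu_m(F,\Sigma)\}^4,\qquad D^*(F)=\inf_\Sigma Q(F,\Sigma),\tag{2.3}$$

and let $(\widetilde B,\widetilde\Sigma)$ minimize $Q(F_{H,B},\Sigma)$.

Since $\|Au\|_{V,A\Sigma A'}=\|u\|_{A'V,\Sigma}$, the criterion $D^*$ satisfies (C1). It satisfies (C2) because the sets $\{\|u\|_{V,\Sigma}\le t\}$ are closed, convex and symmetric. The definition involves neither $\varepsilon$ nor the distribution of $x$. When $q=1$, $\widetilde B$ is the least median of squares estimate [15]. One-dimensional projections were used to reduce the bias of scatter estimates in [11]. Here the growth of $d_m$ with $m$ is what makes the errors summable.

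## 3. Maximum bias

In Sections 3 and 4 we assume that $x\sim N_p(0,\Sigma_x)$. By equivariance we take $B_0=0$, $\Sigma_0=I$ and $\Sigma_x=I$, and we call the resulting distribution $H_0$. In general coordinates, $B$ stands for $\Sigma_x^{1/2}(B-B_0)\Sigma_0^{-1/2}$. Under $H_0$ the residuals are $N_q(0,S_B)$, where

$$S_B=I+B'B.$$

Let $\mathcal V_\varepsilon$ be the set of all mixtures $(1-\varepsilon)H_0+\varepsilon H^*$ with $H^*$ arbitrary. The *bias region* $\mathcal B(D,\varepsilon)$ is the set of matrices that minimize $D(F_{H,B})$ for some $H\in\mathcal V_\varepsilon$. The maximum bias in a given norm is the supremum of that norm over this region.

The upper bounds hold on a larger neighborhood. A *cylinder* is a set $\{z:|Tz|\le1\}$, where $T$ is any matrix. Let $\mathcal U_\varepsilon\supset\mathcal V_\varepsilon$ consist of all $H$ such that $|H(K)-H_0(K)|\le\varepsilon$ for every cylinder $K\subset R^{p+q}$. Put

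$$\omega(\varepsilon)=\log\frac1{1-2\varepsilon},\qquad C_0=4000.$$

**Theorem 1.** *Let $H_0$ be the Gaussian model, $0\le\varepsilon<1/2$ and $H\in\mathcal U_\varepsilon$. The following statements hold for all $p$ and $q$.*

(a) *If $B_1-B_2$ has rank at most $k$, then*

$$\left|\log\frac{D^*(F_{H,B_1})}{D^*(F_{H,B_2})}-\log\frac{\det S_{B_1}}{\det S_{B_2}}\right|\le C_0\,\omega(\varepsilon)\sqrt k.$$

(b) *A minimizer $(\widetilde B,\widetilde\Sigma)$ exists, and every minimizer satisfies*

$$\widetilde B\in\mathcal E(C_0\omega(\varepsilon)),\qquad e^{-C_0\omega(\varepsilon)}I\le\widetilde\Sigma\le e^{2C_0\omega(\varepsilon)}I.$$

Part (a) is the central fact. It says that $D^*$ gives a robust version of Wilks' determinant ratio, with an error governed by the rank of the hypothesis and not by $q$. Part (b) gives Fisher consistency and a bounded bias for every $\varepsilon<1/2$.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Draw a sample of size $n$ from $H_0$, let $0<\alpha<1$, and put $\gamma_n=C(p+q+\sqrt{\log(1/\alpha)})/\sqrt n$. Suppose that $\varepsilon+\gamma_n<1/2$. With probability at least $1-\alpha$, the conclusions of Theorem 1, with $\varepsilon+\gamma_n$ in place of $\varepsilon$, hold simultaneously for all samples obtained by replacing at most $\varepsilon n$ observations.*

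## 4. Lower bounds and minimax bias

**Theorem 2.** *Let $H_0$ be the Gaussian model and $0<\varepsilon<1/2$. For each $B^*\in\mathcal E(3\varepsilon)$ there is an $H\in\mathcal V_\varepsilon$ at which $B^*$ minimizes every monotone criterion $D$. It is the only minimizer whenever $0<D(F_{H,B^*})<\infty$. In particular, $\mathcal E(3\varepsilon)\subset\mathcal B(D,\varepsilon)$.*

Theorems 1 and 2 together give the minimax result.

**Corollary 2.** *Fix $\varepsilon_0<1/2$. There is a constant $C=C(\varepsilon_0)$ such that, at the Gaussian model, for all $p$, $q$, $0<\varepsilon\le\varepsilon_0$ and every monotone criterion $D$,*

$$\mathcal B(D^*,\varepsilon)\subset C\cdot\mathcal B(D,\varepsilon).$$

*Hence, in every norm, the maximum bias of $D^*$ is within the factor $C$ of the minimax value over monotone criteria. With constants depending only on $\varepsilon_0$,*

$$\inf_D\sup_{B\in\mathcal B(D,\varepsilon)}\|B\|^2\asymp\varepsilon,\qquad \inf_D\sup_{B\in\mathcal B(D,\varepsilon)}\|B\|_F^2\asymp\varepsilon\sqrt{\min(p,q)}.$$

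No choice of the scale in (2.1) comes close to these rates for large $q$. Let $z\sim N_q(0,I)$, and let $\delta_0$ be the point mass at zero. We call $s$ *nondegenerate at $\varepsilon$* if

$$s_0=s\big((1-\varepsilon)\operatorname{law}|z_1|+\varepsilon\delta_0\big)>0,\qquad s_1=s\big((1-\varepsilon)\operatorname{law}|z|+\varepsilon\delta_0\big)<\infty.$$

The scales of [1,8,17] have this property for $\varepsilon$ below their breakdown points.

**Theorem 3.** *Let $H_0$ be the Gaussian model, $0<\varepsilon<1/2$, and let $s$ be a monotone scale that is nondegenerate at $\varepsilon$. Then $\mathcal B(D_s,\varepsilon)$ contains every $B$ with $\log\det S_B\le3\varepsilon\sqrt q$. Therefore, for every $p\ge1$,*

$$\sup_{B\in\mathcal B(D_s,\varepsilon)}\|B\|^2\ge e^{3\varepsilon\sqrt q}-1.$$

**Remark.** Fitting the responses separately does not attain the rates of Corollary 2 either. Outliers with $y_1=\cdots=y_q$ produce the same bias in every column, so the squared bias is $q$ times its univariate value. For fixed $p$, on the other hand, $D^*$ estimates all $q$ columns with a total squared bias of the same order as for one column.

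## 5. General predictors

Bounds independent of $q$ do not require Gaussian predictors. In this section $H_0$ is the model (1.1) with $B_0=0$ and $\Sigma_0=I$, where $x$ satisfies only the following condition:

(A) There are $\kappa>0$ and $0<\beta\le1$ such that $P(|a'x|\ge\kappa)\ge\beta$ for all unit vectors $a$.

No moments are needed, and an intercept is allowed.

**Theorem 4.** *Assume Gaussian errors and* (A). *Let $H\in\mathcal V_\varepsilon$, and let $B$ satisfy $D^*(F_{H,B})\le D^*(F_{H,0})$, as every minimizer does.*

(a) *There are absolute constants $c,C>0$ such that $\varepsilon\le c\beta/p$ implies $\|B\|^2\le C\varepsilon\sqrt p/(\beta\kappa^2)$.*

(b) *If $(1-\varepsilon)\beta>1/2$, then $\log(1+\beta\kappa^2\|B\|^2)\le C(\beta,\varepsilon)\sqrt p$, where $C(\beta,\varepsilon)$ does not depend on $p$ or $q$.*

Taking $p=1$ and $x\equiv1$ gives an estimate of Gaussian multivariate location whose bias is bounded uniformly in the dimension, for each $\varepsilon<1/2$.

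## 6. Efficiency

Efficiency can be recovered within the class of monotone criteria. We use a cross-check in the spirit of He and Wang [9]. Let $D_L(F)=\det E_F(uu')$, with $D_L(F)=\infty$ if $E_F|u|^2=\infty$. For $\delta>0$ put

$$D_\delta=\operatorname{median}\{e^{-\delta}D^*,\ D_L,\ e^{\delta}D^*\}.$$

All three terms are monotone criteria, and so is their median.

**Theorem 5.** (a) *Under the assumptions of Theorem 1, every minimizer of $D_\delta(F_{H,B})$ belongs to $\mathcal E(C_0\omega(\varepsilon)+2\delta)$.*

(b) *Consider a random sample from* (1.1) *with Gaussian errors, $p$ and $q$ fixed, and $E(xx')$ finite and nonsingular. Let $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. With probability tending to one, the LSE is the unique minimizer of $D_{\delta_n}$.*

The estimate based on $D_{\delta_n}$ thus has the limiting distribution of the maximum likelihood estimate. By part (a) and Corollary 1, its bias bound on contaminated Gaussian samples tends to that of $D^*$.

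## 7. Final remarks

The results identify orders of magnitude. We have not optimized $C_0$, and the bounds do not show that $D^*$ improves on a τ-estimate for moderate $q$. Computing (2.2) requires optimization over subspaces, for which we offer no practical algorithm.

The minimax statement concerns monotone criteria. It does not cover two-stage procedures such as the MM-estimates of [10], nor depth estimates [7], which have a smaller bias for small $\varepsilon$. Normality of the errors enters through the concentration of $\chi^2_d$, and we make no claim for other error distributions.

## Appendix

### A.1. Theorem 1

The proof uses Lemmas A.1–A.4. Let $S$ be positive definite and $\eta\ge0$. We say that $F$ is *$\eta$-above $S$* if

$$\log M(F,V,S)\ge-\eta/\sqrt{\dim V}\quad\text{for all }V\ne\{0\},$$

and *$\eta$-below $S$* if $\log M(F,V,S)\le\eta/\sqrt{\dim V}$ for all such $V$. We write $N_S$ for $N_q(0,S)$.

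**Lemma A.1.** *Let $0\le\gamma<1/2$. If $F(K)\le N_S(K)+\gamma$ for all cylinders $K$, then $F$ is $5\omega(\gamma)$-above $S$. If $F(K)\ge N_S(K)-\gamma$ for all cylinders, then $F$ is $5\omega(\gamma)$-below $S$.*

**Proof.** Let $f$ and $\Psi$ be the density and the distribution function of $\log\chi_d^2$. The density is log-concave, with maximum $f^*=(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)$. Stirling's formula gives

$$\sqrt d/5\le e^{-1/(6d)}\sqrt{d/(4\pi)}\le f^*\le\sqrt{d/(4\pi)}.\tag{A.1}$$

The function $f\circ\Psi^{-1}$ is concave, since its derivative is $(\log f)'\circ\Psi^{-1}$. Hence $f(\Psi^{-1}(\alpha))\ge f^*\min(\alpha,1-\alpha)$. Integrating the reciprocal, we obtain

$$|\Psi^{-1}(1/2\pm\gamma)-\Psi^{-1}(1/2)|\le\omega(\gamma)/f^*\le5\omega(\gamma)/\sqrt d.$$

The first hypothesis makes the median of $\log\|u\|_{V,S}^2$ under $F$ at least $\Psi^{-1}(1/2-\gamma)$. The second makes it at most $\Psi^{-1}(1/2+\gamma)$. □

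For a function $\ell$ on the nonzero subspaces of $R^q$, with values in $[-\infty,\infty)$, define

$$\xi_m(\ell)=\inf_{\operatorname{codim}W=m-1}\ \sup_{V\subset W,\ \dim V=d_m}\ell(V),\qquad \Phi(\ell)=4\sum_{m\le\lceil q/2\rceil}\xi_m(\ell)^+.$$

Thus $\log Q(F,\Sigma)=\log\det\Sigma+\Phi(\log M(F,\cdot,\Sigma))$.

**Lemma A.2.** *Suppose that $\ell$ and $\ell'$ agree on all subspaces of a subspace $W$ of codimension at most $k$, where $k\ge1$. Suppose also that $\xi_m(\ell')\le34\eta/\sqrt{d_m}$ for all $m$. Then $\Phi(\ell')\le\Phi(\ell)+800\eta\sqrt k$.*

**Proof.** Divide the indices into blocks $d\le m<2d$, with $d=1,2,4,\dots$. Let $m$ and $m-k$ lie in the same block. If $W_1$ has codimension $m-k-1$, then $W_1\cap W$ contains a subspace of codimension $m-1$, on whose subspaces $\ell'=\ell$. Therefore

$$\xi_m(\ell')\le\xi_{m-k}(\ell).$$

This bounds all terms of $\Phi(\ell')$ by distinct terms of $\Phi(\ell)$, except for the first $\min(k,d)$ terms of each block. Summing two geometric series gives

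$$\sum_{d=1,2,4,\dots}\frac{\min(k,d)}{\sqrt d}\le(2+\sqrt2)\Big(\sqrt{d_k}+\frac k{\sqrt{2d_k}}\Big)\le(3+2\sqrt2)\sqrt k.$$

The lemma follows because $4\cdot34\,(3+2\sqrt2)<800$. □

Fix $S$. For a positive definite $\Sigma$, let $\lambda_1\ge\cdots\ge\lambda_q$ be the logarithms of the eigenvalues of $\Sigma^{-1}S$. There is a basis $a_1,\dots,a_q$ in which the quadratic form $S$ is the identity and $\Sigma$ is diagonal, with entries $e^{-\lambda_j}$. Put $\rho_\Sigma(a)=\log(a'Sa/a'\Sigma a)$. The definition of $\|u\|_{V,\Sigma}$ gives, for any $F$,

$$\log M(F,V,S)+\min_V\rho_\Sigma\le\log M(F,V,\Sigma)\le\log M(F,V,S)+\max_V\rho_\Sigma.\tag{A.2}$$

Now let $F$ be $\eta$-above $S$, and define

$$\ell_\Sigma(V)=\min\Big\{\log M(F,V,\Sigma),\ \max_V\rho_\Sigma+\frac\eta{\sqrt{\dim V}}\Big\},\qquad L(\Sigma)=-\sum_j\lambda_j+\Phi(\ell_\Sigma).$$

Then

$$L(\Sigma)\le\log Q(F,\Sigma)-\log\det S.\tag{A.3}$$

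By (A.2), equality holds if $F$ is also $\eta$-below $S$.

**Lemma A.3.** *We have $L(\Sigma)\ge\sum_j|\lambda_j|-4q\eta$. The function $L$ attains its minimum, and every minimizer satisfies $\lambda_m\le33\eta/\sqrt{d_m}$ for all $m\le q$.*

**Proof.** We first show that

$$\lambda_{2m-1}-\eta/\sqrt{d_m}\le\xi_m(\ell_\Sigma)\le\lambda_m+\eta/\sqrt{d_m}.\tag{A.4}$$

For the upper bound, take $W=\operatorname{span}(a_m,\dots,a_q)$. For the lower bound, any $W$ of codimension $m-1$ meets $\operatorname{span}(a_1,\dots,a_{2m-1})$ in dimension at least $m\ge d_m$. On this intersection $\rho_\Sigma\ge\lambda_{2m-1}$, and (A.2) applies.

Put $h_j=\lambda_j^+$ for $j\le q$ and $h_j=0$ for $j>q$. Since $\sum_mh_{2m-1}\ge\frac12\sum_jh_j$, (A.4) gives

$$L(\Sigma)\ge-\sum_j\lambda_j+2\sum_jh_j-4q\eta=\sum_j|\lambda_j|-4q\eta.$$

If $e^{-t}\Sigma\le\Sigma'\le e^t\Sigma$, then $|\ell_\Sigma-\ell_{\Sigma'}|\le t$. So $L$ is continuous, and it attains its minimum.

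Let $\Sigma$ be a minimizer, let $J$ be a power of two, and put $t=h_{2J+1}$. Define $\Sigma_t$ by replacing each $\lambda_j$ with $\min(\lambda_j,t)$, in the same basis. This increases $-\sum_j\lambda_j$ by

$$\Delta=\sum_{j\le2J}(h_j-t).$$

Since $\Sigma_t\ge\Sigma$, no $\xi_m$ increases. Moreover, (A.4) gives

$$\xi_m(\ell_\Sigma)^+-\xi_m(\ell_{\Sigma_t})^+\ge h_{2m-1}-t-2\eta/\sqrt{d_m}.$$

We use this for $m\le J$. If such an $m$ exceeds $\lceil q/2\rceil$, then $h_{2m-1}=t=0$, and the inequality remains true with left side zero. We have

$$\sum_{m\le J}(h_{2m-1}-t)\ge\Delta/2,\qquad \sum_{m\le J}d_m^{-1/2}\le(1+\sqrt2)\sqrt J.$$

Minimality therefore implies

$$0\le L(\Sigma_t)-L(\Sigma)\le\Delta-2\Delta+8(1+\sqrt2)\eta\sqrt J,$$

that is, $\Delta\le8(1+\sqrt2)\eta\sqrt J$. Let $\bar h_J$ be the average of $h_1,\dots,h_J$. Then

$$\bar h_J-\bar h_{2J}=\frac1{2J}\sum_{j\le J}(h_j-h_{J+j})\le\frac\Delta{2J}\le\frac{4(1+\sqrt2)\eta}{\sqrt J}.$$

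Add these inequalities for $J,2J,4J,\dots$. The averages tend to zero, so

$$\bar h_J\le4(1+\sqrt2)(2+\sqrt2)\,\eta/\sqrt J\le33\eta/\sqrt J.$$

Finally, $\lambda_m\le\bar h_{d_m}$. □

**Lemma A.4.** *Let $W$ have codimension at most $k$, where $k\ge1$. Suppose that $(a'u)_{a\in W}$ has the same joint distribution under $F$ and $G$, and that $a'Sa=a'\bar Sa$ for all $a\in W$. If $F$ is $\eta$-above $S$ and $G$ is $\eta$-below $\bar S$, then*

$$\log\frac{D^*(G)}{\det\bar S}\le\log\frac{D^*(F)}{\det S}+800\eta\sqrt k.$$

**Proof.** The identity on $W$ extends to an isometry between the inner products $S$ and $\bar S$. Hence there is an $A$ with $A\bar SA'=S$ and $A'a=a$ on $W$. Replacing $G$ with $AG$, we may assume that $\bar S=S$.

Let $\Sigma$ minimize the function $L$ associated with $F$, and put $\ell'=\log M(G,\cdot,\Sigma)$. By (A.2),

$$\ell'(V)\le\max_V\rho_\Sigma+\eta/\sqrt{\dim V}\quad\text{for every }V.$$

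This has two consequences. First, for $V\subset W$ we have $\ell'(V)=\log M(F,V,\Sigma)$, and so $\ell'(V)=\ell_\Sigma(V)$. Second, by Lemma A.3,

$$\xi_m(\ell')\le\lambda_m+\eta/\sqrt{d_m}\le34\eta/\sqrt{d_m}.$$

Lemma A.2 now gives

$$\log Q(G,\Sigma)-\log\det S\le L(\Sigma)+800\eta\sqrt k.$$

By (A.3) and the choice of $\Sigma$, we have $L(\Sigma)\le\log D^*(F)-\log\det S$. □

**Proof of Theorem 1.** Put $\eta=5\omega(\varepsilon)$, so that $800\eta=C_0\omega(\varepsilon)$. By Lemma A.1, $F_{H,B}$ is both $\eta$-above and $\eta$-below $S_B$, for every $B$. In particular, $0<D^*(F_{H,B})<\infty$.

(a) Let $W=\ker(B_1-B_2)\subset R^q$. For $a\in W$, both $a'(y-B'x)$ and $a'S_Ba=|a|^2+|Ba|^2$ are the same at $B_1$ and at $B_2$. Apply Lemma A.4 in both directions.

(b) The lower median is lower semicontinuous under weak convergence. Hence $M(F_{H,B},V,\Sigma)$ is lower semicontinuous in $(B,V,\Sigma)$. The supremum in (2.2) is then lower semicontinuous in $(B,W,\Sigma)$, because a subspace of $W$ can be moved continuously with $W$. An infimum over a compact Grassmannian preserves this property. By Lemma A.3,

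$$\log Q(F_{H,B},\Sigma)\ge\log\det S_B+\sum_j|\lambda_j|-4q\eta.$$

The sublevel sets are therefore compact, and a minimizer exists.

Let $B^{(k)}$ be obtained from $\widetilde B$ by setting its $k$ largest singular values to zero. Then $\widetilde B-B^{(k)}$ has rank at most $k$, and $D^*(F_{H,\widetilde B})\le D^*(F_{H,B^{(k)}})$. Part (a) gives

$$\sum_{j\le k}\log(1+b_j^2)=\log\frac{\det S_{\widetilde B}}{\det S_{B^{(k)}}}\le800\eta\sqrt k.$$

Thus $\widetilde B\in\mathcal E(800\eta)$. In particular, $S=S_{\widetilde B}$ satisfies $I\le S\le e^{800\eta}I$.

The matrix $\widetilde\Sigma$ minimizes the function $L$ associated with $F_{H,\widetilde B}$ and $S$. Hence $\lambda_1\le33\eta$. If $\lambda_q<0$, define $\Sigma'$ by replacing $\lambda_q$ with zero. The forms $\Sigma'$ and $\widetilde\Sigma$ agree on a hyperplane, and the numbers $h_j$ are unchanged. By (A.4) and Lemmas A.2 and A.3,

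$$0\le L(\Sigma')-L(\widetilde\Sigma)\le\lambda_q+800\eta.$$

It follows that $e^{-33\eta}S\le\widetilde\Sigma\le e^{800\eta}S$, which proves (b). □

**Proof of Corollary 1.** Cylinders in $R^{p+q}$ are sublevel sets of quadratic forms. Their Vapnik–Chervonenkis (VC) dimension is therefore at most $v=(p+q)(p+q+1)/2+1$. For a class of VC dimension $v$, the uniform deviation of the empirical measure is at most $C\sqrt{(v+\log(1/\alpha))/n}$ with probability at least $1-\alpha$ [6, Chapters 2–4]. On this event every modified sample has its empirical distribution in $\mathcal U_{\varepsilon+\gamma_n}$. □

### A.2. Theorems 2 and 3

As in [13], the outliers are leverage points lying exactly on the wrong regression. Heavy tails allow one contamination to work against all competing matrices at once. Throughout, $z\sim N_q(0,I)$. For a random vector $\zeta\in R^p$ and a $q\times p$ matrix $R$, put

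$$G_R=(1-\varepsilon)N_I+\varepsilon\operatorname{law}(R\zeta).$$

In particular, $G_0=(1-\varepsilon)N_I+\varepsilon\delta_0$.

**Lemma A.5.** *Given $p$, $q$, $0<\varepsilon<1/2$ and $c>0$, the vector $\zeta$ can be chosen so that the following holds. Let $\Pi$ be an orthogonal projection of rank $k\ge1$, let $0<t\le3.2\varepsilon\sqrt k$, and put $A=\exp(t\Pi/(2k))$. If a matrix $R$ and a seminorm $g$ on $R^q$ satisfy*

$$\max_{|v|\le1}g(Rv)\ge c\,t\max_{|w|\le1}g(\Pi w),\tag{A.5}$$

*then $G_R(g\le1)\le(AG_0)(g\le1)$.*

**Proof.** Put $\Delta=P(g(z)\le1)-P(g(Az)\le1)$. It suffices to show that $\Delta\le\varepsilon P(g(R\zeta)>1)$. Define $h\ge0$ by $h^2=t\max_{|w|\le1}g(\Pi w)$. If $h=0$, then $\Delta=0$, so assume that $h>0$.

The total variation distance between the laws of $z$ and $Az$ equals that between $\log\chi^2_k$ and its translate by $t/k$. By unimodality and (A.1),

$$\Delta\le t/\sqrt{4\pi k}\le0.91\varepsilon.$$

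Next, $e^{t/(2k)}-1\le t$, and so $g(Az)\le g(z)+h^2|z|$. Therefore

$$\Delta\le P(|z|>1/h)+P(1-h<g(z)\le1)\le2qh.$$

For the last step we used Markov's inequality and, for $h<1$, the bound $P(g(z)\le1-h)\ge(1-h)^qP(g(z)\le1)$, which follows by a change of variables.

Take a supporting linear functional of the seminorm $v\mapsto g(Rv)$ at a maximizer on the unit sphere. By (A.5), this yields a unit vector $e$ such that $g(Rv)\ge ch^2|e'v|$ for all $v$. For a spherical $\zeta$ we obtain

$$P(g(R\zeta)>1)\ge P\big(|\zeta_1|>1/(ch^2)\big).$$

Let $\zeta$ be a large multiple of a spherical Student vector with $1/2$ degree of freedom. The tail of its first coordinate is of order $r^{-1/2}$. If the multiple is large enough, the last probability is at least $\min(0.91,\,2qh/\varepsilon)$ for all $h>0$. □

**Proof of Theorem 2.** Let $H=(1-\varepsilon)H_0+\varepsilon\operatorname{law}(\zeta,B^{*\prime}\zeta)$, with $\zeta$ to be chosen. For $B\ne B^*$ put

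$$R=S_B^{-1/2}(B^*-B)',\qquad T=\log\det S_{B^*}-\log\det S_B.$$

By (C1),

$$D(F_{H,B})=\det(S_B)D(G_R),\qquad D(F_{H,B^*})=\det(S_{B^*})D(G_0).$$

It is therefore enough to find a $t>T$ such that

$$D(G_R)\ge e^tD(G_0).\tag{A.6}$$

If $T<0$, then $t=0$ works by (C2).

The matrices $B$ with $T\ge0$ form a compact set. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $R$, extended by zeros. We claim that there is a $C_1\ge1$, depending only on $B^*$, such that on this set

$$\sigma_1\le C_1,\qquad T\le\sum_{j\le k}\log(1+b_j(B^*)^2)+C_1\sigma_{k+1}\quad(k\ge0).\tag{A.7}$$

The first inequality follows from compactness. For the second, truncating the singular value decomposition of $B-B^*$ gives a matrix $B_k$ with

$$\operatorname{rank}(B_k-B^*)\le k,\qquad \|B_k-B\|\le\|S_B\|^{1/2}\sigma_{k+1}.$$

Weyl's inequalities give $b_j(B_k)\ge b_{j+k}(B^*)$. They also give $|\log\det S_{B_k}-\log\det S_B|\le q\|B_k-B\|$. This proves (A.7).

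Put $\gamma=\varepsilon/(10C_1^2)$, and choose $\zeta$ from Lemma A.5 with $c=\gamma/(2C_1)$. This choice does not depend on $B$ or $D$. Let $k$ be the largest index with $\sigma_k\ge\gamma\sigma_1$, and set

$$t=\min(2C_1\sigma_1,\ 3.2\varepsilon\sqrt k).$$

By (A.7), $T\le C_1\sigma_1$ and $T\le3\varepsilon\sqrt k+\varepsilon/10$. Since $\sigma_1>0$, it follows that $t>T$.

Let $\Pi$ project onto the first $k$ left singular vectors of $R$. The image of the unit ball under $R$ contains $\sigma_k$ times the image of the unit ball under $\Pi$. Since $\sigma_k\ge ct$, condition (A.5) holds for every seminorm.

A closed symmetric convex set $K$ with interior points is the unit ball of a seminorm, so $G_R(K)\le(AG_0)(K)$. If $K$ is nonempty and has no interior, then $G_R(K)\le\varepsilon=(AG_0)(K)$. By (C2) and (C1),

$$D(G_R)\ge D(AG_0)=e^tD(G_0).\qquad\square$$

**Proof of Corollary 2.** Let $B\in\mathcal B(D^*,\varepsilon)$. We use Theorem 1 together with the inequalities $b^2\le(1+b^2)\log(1+b^2)$ and $\omega(\varepsilon)\le2\varepsilon/(1-2\varepsilon_0)$. They give

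$$\sum_{j\le k}b_j^2\le e^{C_0\omega(\varepsilon_0)}C_0\,\omega(\varepsilon)\sqrt k\le3C^2\varepsilon\sqrt k$$

for a suitable $C=C(\varepsilon_0)$. Hence $B/C\in\mathcal E(3\varepsilon)\subset\mathcal B(D,\varepsilon)$.

The cases $k=1$ and $k=\min(p,q)$ of the last display give the two upper rates. For the lower rates, observe that a matrix with $k$ nonzero singular values, all with $b_j^2=3\varepsilon/\sqrt k$, belongs to $\mathcal E(3\varepsilon)$. □

**Proof of Theorem 3.** Let $\log\det S_{B^*}\le3\varepsilon\sqrt q$, and use $H$, $R$, $T$ and $C_1$ as in the proof of Theorem 2. We must prove (A.6) for $D_s$ when $T\ge0$. Take

$$t=\min(2C_1\sigma_1,\ 3.2\varepsilon\sqrt q)>T.$$

Put $\theta=(s_0/(es_1))^2$, and choose $\zeta$ from Lemma A.5 with $c=\theta^{q/2}/(2C_1)$. Fix $\Sigma$ with $\det\Sigma=1$, and let $s(G,\Sigma)$ be the scale of $\|u\|_\Sigma$ under $G$.

Suppose first that the smallest eigenvalue of $\Sigma$ is at most $\theta$. By monotonicity, $s(G_R,\Sigma)\ge\theta^{-1/2}s_0=es_1$. Since $t\le2q$ and $D_s(G_0)\le s_1^{2q}$, we obtain $s(G_R,\Sigma)^{2q}\ge e^tD_s(G_0)$.

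Otherwise the condition number of $\Sigma$ is at most $\theta^{-q}$. Then (A.5) holds with $\Pi=I$ and $g=\|\cdot\|_\Sigma/r$, for every $r>0$. By Lemma A.5, $\|u\|_\Sigma$ is stochastically larger under $G_R$ than under $AG_0$, where $A=e^{t/(2q)}I$. Hence

$$s(G_R,\Sigma)^{2q}\ge e^ts(G_0,\Sigma)^{2q}\ge e^tD_s(G_0).$$

Taking the infimum over $\Sigma$ proves (A.6). The last assertion of the theorem follows by taking $B^*$ of rank one. □

### A.3. Theorem 4

**Proof of Theorem 4.** Assume that $b=\|B\|>0$, and let $v\in R^q$ be a corresponding unit right singular vector. For $0<\tau\le\beta\kappa^2b^2$ put $S=I+\tau vv'$.

The subspace $W=\ker B$ has codimension at most $p$. On $W$ the residuals at $B$ and at $0$ coincide, and so do the forms $S$ and $I$. By Lemma A.1, $F_{H,0}$ is $5\omega(\varepsilon)$-above and $5\omega(\varepsilon)$-below $I$. If $F_{H,B}$ is $\eta$-above $S$ for some $\eta\ge5\omega(\varepsilon)$, then Lemma A.4 and the assumption on $B$ give

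$$\log(1+\tau)\le800\eta\sqrt p.\tag{A.8}$$

It remains to find $\eta$.

Let $V$ have dimension $d$, and let the rows of $T$ be a basis of $V$ with $TST'=I_d$. Then $\|r\|_{V,S}=|Tr|$. After a rotation we may assume that $\sqrt\tau\,Tv=\sqrt a\,e_1$. This gives $TT'=I_d-ae_1e_1'$, with $0\le a<1$ and $a\le\tau$.

Under $H_0$, the coordinates of $Tu$ are independent normal variables with variances $1-a,1,\dots,1$. The first coordinate of $TB'x$ is $(BT'e_1)'x$, and

$$|BT'e_1|\ge b\,|v'T'e_1|=b\sqrt{a/\tau}\ge\kappa^{-1}\sqrt{a/\beta}.$$

By (A), this coordinate has absolute value at least $\sqrt{a/\beta}$ with probability at least $\beta$. The absolute value of a normal variable increases stochastically with the absolute value of its mean. Consequently $|T(u-B'x)|^2$ is stochastically at least

$$Y^2+\chi^2_{d-1},\qquad Y=\sqrt{1-a}\,z_1+\sqrt a\,\vartheta.\tag{A.9}$$

Here $z_1$, $\vartheta$ and $\chi^2_{d-1}$ are independent, and $\vartheta$ equals $\pm\beta^{-1/2}$ with probability $\beta/2$ each and is zero otherwise.

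(a) Let $\tau\le1/2$. The variable $\vartheta$ has the same first three moments as a standard normal variable, and $E\vartheta^4=1/\beta$. The function $w\mapsto P(|\sqrt{1-a}\,z_1+w|\le r)$ has fourth derivative bounded by $6$, uniformly in $r$. Taylor's formula gives

$$|P(|Y|\le r)-P(|z_1|\le r)|\le\tfrac14a^2(\beta^{-1}+3)\le\tau^2/\beta.$$

Condition on $\chi^2_{d-1}$ in (A.9) and apply Lemma A.1. This shows that we may take $\eta=5\omega(\varepsilon+\tau^2/\beta)$. If $\varepsilon+\tau^2/\beta\le1/4$, then (A.8) yields

$$\tau\le C_2\sqrt p\,(\varepsilon+\tau^2/\beta),\qquad C_2=14000.$$

Suppose that $\varepsilon<\beta/(4C_2^2p)$, and take $\tau=\min\{\beta\kappa^2b^2,\ \beta/(2C_2\sqrt p)\}$. The last term above is then at most $\tau/2$, so

$$\tau\le2C_2\varepsilon\sqrt p<\beta/(2C_2\sqrt p).$$

Hence the minimum defining $\tau$ is attained by its first term, and $\beta\kappa^2b^2\le2C_2\varepsilon\sqrt p$.

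(b) Take $\tau=\beta\kappa^2b^2$. For $d\ge2$, discard $Y^2$ in (A.9). The proof of Lemma A.1 gives

$$\log M(F_{H,B},V,S)\ge\log(\mu_{d-1}/\mu_d)-5\omega(\varepsilon)/\sqrt{d-1}.$$

Since $|\mu_d-d|\le\sqrt{2d}$, the right side is at least $-C(\varepsilon)/\sqrt d$.

For $d=1$, we have $\limsup_{r\to0}\sup_{0\le a<1}P(|Y|\le r)\le1-\beta$. By assumption, $(1-\varepsilon)(1-\beta)+\varepsilon<1/2$. Thus $M(F_{H,B},V,S)$ is bounded below by a positive number that depends only on $\beta$ and $\varepsilon$. So (A.8) holds with $\eta=\eta(\beta,\varepsilon)$. □

### A.4. Theorem 5

**Proof of Theorem 5.** (a) We have $|\log D_\delta-\log D^*|\le\delta$. Hence Theorem 1(a) holds for $D_\delta$ with an additional term $2\delta$. The comparison with $B^{(k)}$ in the proof of Theorem 1(b) gives the result.

(b) Take $B_0=0$ and $\Sigma_0=I$. Let $F_{n,B}$ be the empirical distribution of the residuals, and let $\widehat B$ be the LSE. By the VC bound, $F_{n,B}(K)$ differs from its expectation by $O_P(n^{-1/2})$, uniformly in $B$ and in the cylinder $K$.

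Anderson's inequality [2] states that $P(u+w\in K)\le P(u\in K)$ for a centered normal $u$, a fixed $w$ and a symmetric convex $K$. Thus the expectation of $F_{n,B}(K)$ is at most $N_I(K)$. By Lemmas A.1 and A.3 and (A.3),

$$\inf_B\log D^*(F_{n,B})\ge-O_P(n^{-1/2}).$$

The total variation distance between the law of $u-B'x$ and $N_I$ is at most $\|B\|E|x|$, and $\widehat B=O_P(n^{-1/2})$. Therefore $F_{n,\widehat B}$ is $O_P(n^{-1/2})$-below $I$, and

$$\log D^*(F_{n,\widehat B})\le\log Q(F_{n,\widehat B},I)\le O_P(n^{-1/2}).$$

We also have $\log D_L(F_{n,\widehat B})=O_P(n^{-1/2})$. Since $\sqrt n\,\delta_n\to\infty$, with probability tending to one

$$D_{\delta_n}(F_{n,\widehat B})=D_L(F_{n,\widehat B})<e^{\delta_n}\inf_BD^*(F_{n,B}).$$

With probability tending to one, $\widehat B$ is also the unique minimizer of $D_L(F_{n,B})$. On these events, every $B\ne\widehat B$ satisfies

$$D_{\delta_n}(F_{n,B})\ge\min\{D_L(F_{n,B}),\ e^{\delta_n}D^*(F_{n,B})\}>D_{\delta_n}(F_{n,\widehat B}).\qquad\square$$

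## References

[1] J. Agulló, C. Croux, S. Van Aelst, The multivariate least-trimmed squares estimator, J. Multivariate Anal. 99 (2008) 311–338.

[2] T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

[3] J.R. Berrendero, B.V.M. Mendes, D.E. Tyler, On the maximum bias functions of MM-estimates and constrained M-estimates of regression, Ann. Statist. 35 (2007) 13–40.

[4] J.R. Berrendero, R.H. Zamar, Maximum bias curves for robust regression with non-elliptical regressors, Ann. Statist. 29 (2001) 224–251.

[5] M. Bilodeau, P. Duchesne, Robust estimation of the SUR model, Canad. J. Statist. 28 (2000) 277–288.

[6] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, New York, 2001.

[7] C. Gao, Robust regression via multivariate regression depth, Bernoulli 26 (2020) 1139–1170.

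[8] M. García Ben, E. Martínez, V.J. Yohai, Robust estimation for the multivariate linear model based on a τ-scale, J. Multivariate Anal. 97 (2006) 1600–1622.

[9] X. He, G. Wang, Cross-checking using the minimum volume ellipsoid estimator, Statist. Sinica 6 (1996) 367–374.

[10] N.L. Kudraszow, R.A. Maronna, Estimates of MM type for the multivariate linear model, J. Multivariate Anal. 102 (2011) 1280–1292.

[11] R.A. Maronna, W.A. Stahel, V.J. Yohai, Bias-robust estimators of multivariate scatter based on projections, J. Multivariate Anal. 42 (1992) 141–161.

[12] R.A. Maronna, V.J. Yohai, Robust and efficient estimation of multivariate scatter and location, Comput. Statist. Data Anal. 109 (2017) 64–75.

[13] R.D. Martin, V.J. Yohai, R.H. Zamar, Min-max bias robust regression, Ann. Statist. 17 (1989) 1608–1630.

[14] D.M. Rocke, Robustness properties of S-estimators of multivariate location and shape in high dimension, Ann. Statist. 24 (1996) 1327–1345.

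[15] P.J. Rousseeuw, Least median of squares regression, J. Amer. Statist. Assoc. 79 (1984) 871–880.

[16] S. Sherman, A theorem on convex sets with applications, Ann. Math. Statist. 26 (1955) 763–767.

[17] S. Van Aelst, G. Willems, Multivariate regression S-estimators for robust estimation and inference, Statist. Sinica 15 (2005) 981–1001.

[18] V.J. Yohai, R.H. Zamar, A minimax-bias property of the least α-quantile estimates, Ann. Statist. 21 (1993) 1824–1842.
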